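\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{{\rm e}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cO}{{\cal O}}
\newcommand{\shP}{\#{\sf P}}

\title{\bf The Complexity of Counting\\ Fermionic Ribbon Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paniak and Szabo gave a closed but exponentially long alternating formula for the ribbon graph expansion of the adjoint fermion one-matrix model. We show how far such a formula can be improved when the valences of the vertices are arbitrary and are given in unary. The Taylor coefficients of the free energy are $\shP$-hard under Turing reductions. A coefficient with $E$ propagators can be computed in time $\exp O(E^{1/2})$ up to a polynomial factor, and under the Exponential Time Hypothesis the exponent $1/2$ cannot be lowered. The proof rests on a congruence between connected correlators and numbers of closed walks on an interval. The coefficients of the partition function, which are normalized characters of square Young diagrams, encode the difference of any two $\shP$ functions. They therefore have no cancellation-free description unless the polynomial hierarchy collapses. Finally, we show that the $N\times N$ Gaussian Hermitian model becomes a fermionic model modulo any odd prime $p>N$. We deduce that counting ordinary connected ribbon graphs of given genus and valences is $\shP$-complete under Turing reductions.
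\end{abstract}

\tableofcontents

\section{Introduction and Summary}

Matrix integrals are generating functions for graphs drawn on surfaces \cite{biz}, and a matrix model is usually considered solved once it has been reduced to a determinant or a recursion relation. A solution in this sense does not say how much work it takes to extract one coefficient. Ribbon graphs with a single vertex can be counted quickly in every genus \cite{hz}. For arbitrary valences there are the recursions of \cite{wl,kz} and the cyclic sums of \cite{dy}, but their direct evaluation takes a time at least exponential in the number of vertices.

The adjoint fermion one-matrix model \cite{mz} is a natural place to look for something better. It is defined by the Berezin integral
\begin{equation}
{\cal Z}_N(t)=\int d\psi\,d\bar\psi\;\exp\sum_{\ell\ge1}t_\ell\,\cO_\ell\ ,\qquad \cO_\ell=\tr(\bar\psi\psi)^\ell ,
\label{model}
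\end{equation}
over $N\times N$ Grassmann matrices. This is a polynomial in the couplings, and its diagrams cancel in large numbers. Paniak and Szabo \cite{ps}, who write $t_\ell=Ng_\ell/\ell$, showed that it is a Toeplitz determinant. In their section 2.2 they obtained a closed formula for the signed number of ribbon graphs with prescribed valences. The formula is an alternating sum with one term for each distribution of the vertices among the $N$ rows of a determinant. One might hope to improve on it in two ways: by finding a much shorter formula, or by carrying out the cancellations and describing the graphs that survive. In this paper we prove limits on both.

Let $\mu=(\mu_1,\dots,\mu_n)$ be a list of positive integers with sum $E$, and set
\begin{equation}
Z_N(\mu)=\langle\cO_{\mu_1}\cdots\cO_{\mu_n}\rangle\ ,\qquad
F_N(\mu)=\langle\cO_{\mu_1}\cdots\cO_{\mu_n}\rangle_{\rm conn}\ ,
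\end{equation}
with the averages taken at the Gaussian point $t=(1,0,0,\dots)$. These are the derivatives there of the normalized partition function and of the free energy $\log{\cal Z}_N$. Fix $\gamma\in S_E$ of cycle type $\mu$, and let $\kappa$ denote the number of cycles of a permutation. Wick's theorem gives
\begin{equation}
Z_N(\mu)=(-1)^E\sum_{\alpha\beta=\gamma}N^{\kappa(\alpha)}(-N)^{\kappa(\beta)} .
\label{wick}
\end{equation}
Each term is a ribbon graph with $E$ propagators, vertices of valences $2\mu_i$, and two-coloured faces. For $F_N(\mu)$ one keeps the connected graphs, those for which $\alpha$ and $\beta$ generate a transitive group. The sum (\ref{wick}) is also Stanley's formula \cite{stanley} for the normalized character of the square Young diagram.

Throughout, $N$ and $\mu$ are written in unary, and running times are stated up to a factor polynomial in the length of the input. Hardness for $\shP$ refers to polynomial time Turing reductions. For a Boolean circuit $\Phi$ we write $\#\Phi$ for the number of satisfying assignments, and its size $s$ is the number of inputs and gates. The Exponential Time Hypothesis (ETH) says that 3-SAT has no algorithm subexponential in the number of variables. By the sparsification lemma \cite{ipz} it implies that $\#\Phi$ cannot be computed in time $2^{o(s)}$, and this is the only consequence we use.

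Our main result determines the cost of a coefficient of the free energy.

\begin{theorem}\label{thmF}
Both $Z_N(\mu)$ and $F_N(\mu)$ can be computed in time $\min\{4^n,\exp O(E^{1/2})\}$. Computing $F_N(\mu)$ is $\shP$-hard. Under ETH it cannot be done in time $2^{o(n)}$, nor in time $\exp O(E^{1/2-\epsilon})$ for any $\epsilon>0$.
\end{theorem}

The number of different valences must be allowed to grow here. If it is bounded, as it is for a potential of fixed degree, our algorithm runs in polynomial time.

The second result concerns the cancellations. Recall that ${\sf C_=P}$ and ${\sf PP}$ consist of the problems of deciding whether a difference of two $\shP$ functions is zero or positive, respectively.

\begin{theorem}\label{thmZ}
Fix $\epsilon>0$. Given circuits $\Phi,\Phi'$ of total size $s$, one can compute in polynomial time an integer $N=O(s^{2+\epsilon})$, a partition $\mu$ of $N^2$ into $N$ parts, and an integer $c>0$ such that
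\begin{equation}
Z_N(\mu)=c\,(\#\Phi-\#\Phi') .
\label{gap}
\end{equation}
Deciding whether $Z_N(\mu)=0$ is ${\sf C_=P}$-complete, and deciding whether $Z_N(\mu)>0$ is ${\sf PP}$-complete, under many-one reductions. If some $\shP$ function of $(N,\mu)$ has the same zeros as $Z_N(\mu)$, then the polynomial hierarchy collapses to its second level.
\end{theorem}

Unless this collapse occurs, there is thus no family of diagrams of polynomial size, recognizable in polynomial time, whose weights all have one sign and add up to $Z_N(\mu)$. This holds even if the sign may depend on $N$ and $\mu$.

The fermionic model also gives lower bounds for bosonic problems, which involve no signs. Let $B_{a,b}(\mu)$ be the number of connected graphs in (\ref{wick}) with $\kappa(\alpha)=a$ and $\kappa(\beta)=b$. Up to normalization, these are the numbers of dessins d'enfants studied in \cite{kz}. Let $C_g(\mu)$ be the number of ways to pair the $E$ half-edges of $n$ labelled vertices of valences $\mu_i$ into a connected ribbon graph of genus $g$.

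\begin{theorem}\label{thmB}
Computing $B_{a,b}(\mu)$ and computing $C_g(\mu)$ are $\shP$-complete, where $a,b,g$ are part of the input. Both can be done in time $\min\{4^n,\exp O(E^{1/2})\}$. Under ETH neither can be done in time $2^{o(n)}$. Under ETH, for any $\epsilon>0$, the first cannot be done in time $\exp O(E^{1/2-\epsilon})$ and the second cannot be done in time $\exp O(E^{1/3-\epsilon})$.
\end{theorem}

The closest earlier work concerns symmetric group characters for which the Young diagram is part of the input. Hepler \cite{hepler} proved that they are $\shP$-hard. Ikenmeyer, Pak and Panova \cite{ipp} proved that their vanishing is ${\sf C_=P}$-complete and their positivity ${\sf PP}$-complete. Their diagrams are thin and have rows of unequal lengths, so their theorem does not apply to (\ref{model}). Theorem \ref{thmZ} strengthens it to square diagrams, and we borrow their device for producing a sign. Connected correlators are not characters, and Theorems \ref{thmF} and \ref{thmB} need a different, arithmetic, argument. We know of no earlier lower bound for $F_N$, $B_{a,b}$ or $C_g$. Hardness results such as \cite{whistler} count structures inside a ribbon graph which is itself the input.

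Two exponents remain undetermined. For $C_g$ we do not close the gap between $E^{1/3}$ and $E^{1/2}$. For $Z_N$, which vanishes when $E>N^2$, the upper bound is $\exp O(N)$, while (\ref{gap}) and ETH exclude only $\exp O(N^{1/2-\epsilon})$.

The paper is arranged as follows. In section 2 we recall the determinant representation, derive the upper bounds, and express correlators of high valence through a kernel. In section 3 we find the leading $q$-adic term of this kernel and prove Theorem \ref{thmF}. In section 4 we treat the partition function, and in section 5 the bosonic models. The combinatorial encoding of circuits used in all three proofs is constructed in appendix A.

\section{Determinants and Connected Correlators}

In this section we collect the exact finite $N$ formulas that will be needed. It will be useful to allow rectangular matrices, with $\bar\psi$ of size $N\times M$ and $\psi$ of size $M\times N$. We write $P=N+M$, and $[z^j]$ for the extraction of a coefficient.

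\subsection{Hankel Representation}

Let $\sum_ah_az^a=\exp\sum_\ell t_\ell z^\ell$ and $s_\lambda(t)=\det(h_{\lambda_i+j-i})$. By the Cauchy identity \cite{mac}, the integrand of (\ref{model}) is $\sum_\lambda s_\lambda(t)\,s_\lambda(\bar\psi\psi)$. The entries of $\bar\psi\psi$ commute, so $s_\lambda(\bar\psi\psi)=0$ if $\lambda$ has more than $N$ rows. Since $\tr(\bar\psi\psi)^\ell=-\tr(\psi\bar\psi)^\ell$, we have $s_\lambda(\bar\psi\psi)=\pm s_{\lambda'}(\psi\bar\psi)$, which vanishes if $\lambda$ has more than $M$ columns. The Berezin integral selects $|\lambda|=NM$. Only the full rectangle survives, and
\begin{equation}
{\cal Z}(t)={\rm const}\cdot\det_{1\le i,j\le N}\big(h_{M+j-i}\big).
\label{toeplitz}
\end{equation}
The constant is non-zero because the Gaussian integral is. For $M=N$ this is the Toeplitz determinant of \cite{ps}.

Reversing the order of the columns turns (\ref{toeplitz}) into the determinant of the moment matrix
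\begin{equation}
G_{ab}=\cL(z^{a+b})\quad(0\le a,b<N),\qquad \cL(f)=[z^{P-1}]\,w(z)f(z),
\label{functional}
\end{equation}
with $w=\exp\sum_\ell t_\ell z^\ell$. Whenever $G$ is invertible, differentiation gives
\begin{equation}
\Big\langle\prod_{i\in S}\cO_{\mu_i}\Big\rangle=\frac1{\det G}\,\Big[\prod_{i\in S}y_i\Big]\,\det_{a,b}\,\cL\Big(z^{a+b}\prod_{i=1}^n(1+y_iz^{\mu_i})\Big)
\label{moments}
\end{equation}
for $S\subseteq\{1,\dots,n\}$.

By Heine's formula \cite{mehta}, the same expression gives the correlators of $\cO_\ell=\tr X^\ell$ for an $N\times N$ Hermitian matrix $X$ with weight $\e^{-\tr X^2/2}$. One only has to replace $\cL$ by the Gaussian functional $\cG$, with $\cG(z^{2a})=(2a-1)!!$ and $\cG(z^{2a+1})=0$. In that model
\begin{equation}
\langle\tr X^{\mu_1}\cdots\tr X^{\mu_n}\rangle_{\rm conn}=\sum_gC_g(\mu)\,N^{2-2g-n+E/2}.
\label{genus}
\end{equation}

\subsection{Upper Bounds}

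Let $m_\ell$ be the multiplicity of $\ell$ in $\mu$. We compute in the ring $\mathbb Q[y_1,y_2,\dots]/(y_\ell^{m_\ell+1})$, of dimension $D=\prod_\ell(m_\ell+1)$. This is the number of sub-multisets of $\mu$. Each of these is a partition of an integer at most $E$, so $D\le\min\{2^n,\exp O(E^{1/2})\}$.

Let $G(y)$ be the moment matrix with $\exp\sum_\ell y_\ell z^\ell$ inserted. The connected correlators are generated by
\begin{equation}
\log\frac{\det G(y)}{\det G}=\sum_{i=1}^n\frac{(-1)^{i-1}}i\,\tr\big(G^{-1}G(y)-1\big)^i ,
\end{equation}
and the full correlators by its exponential. Both take polynomially many ring operations. Each of these costs $O(D^2)$ operations on rational numbers with polynomially many digits. This proves the upper bound in Theorem \ref{thmF}.

For rectangular matrices the factor $-N$ in (\ref{wick}) becomes $-M$, so the connected Gaussian correlator is
\begin{equation}
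(-1)^E\sum_{a,b}B_{a,b}(\mu)\,N^a(-M)^b .
\label{dessins}
\end{equation}
Interpolating (\ref{dessins}) in $N,M$ and (\ref{genus}) in $N$ gives the upper bounds in Theorem \ref{thmB}.

\subsection{Vertices of High Valence}

For a power series $K(x,y)$ and integers $j_1,\dots,j_n\ge0$, define
\begin{equation}
T_K(j)=[z_1^{j_1}\cdots z_n^{j_n}]\ \sum_\tau\ \prod_{i=1}^nK(z_i,z_{\tau(i)}),
\end{equation}
where $\tau$ runs over the $n$-cycles in $S_n$. When all valences are large, the connected correlators are Taylor coefficients of the usual cluster functions \cite{mehta}. We will need this in positive characteristic as well. There we take (\ref{moments}) as the definition of the correlators, and define their connected parts by the moment-cumulant relation, which has integer coefficients.

\begin{lemma}\label{cluster}
Let $\cL$ be a functional of the form (\ref{functional}) over any field, with $G$ invertible, and put
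\begin{equation}
K(x,y)=w(x)\sum_{a,b=0}^{N-1}(G^{-1})_{ab}\,x^ay^b .
\label{kernel}
\end{equation}
If $P/2\le\mu_i\le P-1$ for all $i$, then the connected correlator equals $(-1)^{n-1}T_K(j)$ with $j_i=P-1-\mu_i$.
\end{lemma}

\begin{proof}
The functional $\cL$ annihilates multiples of $z^P$, and $\mu_i+\mu_l\ge P$. The matrix in (\ref{moments}) is therefore $G+\sum_iy_iH_i$, where $(H_i)_{ab}=[z_i^{j_i}]\,w(z_i)z_i^{a+b}$. Thus $H_i$ is a coefficient of a rank one matrix. The right-hand side of (\ref{moments}) is linear in each $H_i$ with $i\in S$. By the identity $\det(1+AB)=\det(1+BA)$ it equals
\[
\Big[\prod_{i\in S}z_i^{j_i}\Big]\det_{i,l\in S}K(z_i,z_l).
\]
Decomposing the permutations in this determinant into cycles gives the moment-cumulant relation with the stated cumulants.
\end{proof}

\section{The Free Energy}

In this section we prove the lower bounds of Theorem \ref{thmF}. The Gaussian kernel has no adjustable entries in which a hard problem could be stored. However, its leading term with respect to a suitable prime is supported on a single antidiagonal, and the valences then act as the steps of a walk.

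\subsection{Walks on an Interval}

Let $\delta_1,\dots,\delta_n$ be integers with sum zero. Let $W_r(\delta)$ be the number of closed walks on $\{0,\dots,r-1\}$ which use each labelled step $\delta_i$ once. Precisely, it counts $n$-cycles $\tau$ together with heights $a_i\in\{0,\dots,r-1\}$ such that $a_{\tau(i)}=a_i+\delta_{\tau(i)}$ for all $i$. Such walks appear in Kac's expansion of the logarithm of a Toeplitz determinant \cite{kac}. If
\begin{equation}
D_r(x,y)=\frac{x^r-y^r}{x-y}=\sum_{a=0}^{r-1}x^ay^{r-1-a}
\end{equation}
and $j_i=r-1+\delta_i\ge0$, then expanding the product gives $T_{D_r}(j)=W_r(\delta)$.

Fix a prime $q$, with valuation $v_q$ on $\mathbb Q$. Define the {\it weight} of a monomial with coefficient $c$ to be $r\,v_q(c)$ plus its total degree. Weights add under multiplication, and collecting like terms cannot lower the least weight.

\begin{lemma}\label{leading}
Suppose that $u\in\mathbb Z$ and that every term of $K-uqD_r$ has weight at least $2r$. If $j_i=r-1+\delta_i\ge0$ and $\sum_i\delta_i=0$, then
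\[
T_K(j)\equiv(uq)^n\,W_r(\delta)\pmod{q^{n+1}} .
\]
\end{lemma}

\begin{proof}
The terms of $uqD_r$ have weight at least $2r-1$. In a product of $n$ kernels, a term which uses $K-uqD_r$ at least once therefore has weight greater than $n(2r-1)$. The terms extracted by $T_K(j)$ have degree $n(r-1)$, so such a term has a coefficient with $v_q>n$.
\end{proof}

\subsection{The Main Congruence}

We now take $M=N$ and $w=\e^z$. The orthogonal polynomials of this model were found in appendix B of \cite{ps}. In our normalization they are
\begin{equation}
f_l(z)=\sum_{a=0}^l\binom la(2N-1-a)!\,(-z)^a,\qquad 0\le l\le N .
\end{equation}
To check this, note that
\[
\cL(z^bf_l)=\sum_a(-1)^a\binom la\,(2N-1-a)(2N-2-a)\cdots(2N-b-a)
\]
is an $l$-th finite difference of a polynomial of degree $b$. It is $0$ for $b<l$ and $l!$ for $b=l$. The leading coefficient of $f_N$ is $(-1)^N(N-1)!$, so the Christoffel-Darboux formula for (\ref{kernel}) reads
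\[
K(x,y)=\frac{(-1)^N\,\e^x}{(N-1)!^2}\;\frac{f_N(x)f_{N-1}(y)-f_{N-1}(x)f_N(y)}{x-y}\ .
\]
Let $c_a=(-1)^a\binom Na(2N-1-a)!$ be the coefficients of $f_N$. Those of $f_{N-1}$ are $c_a(N-a)/N$, and hence
\begin{equation}
K(x,y)=\frac{(-1)^N\,\e^x}{N!\,(N-1)!}\sum_{0\le b<a\le N}(a-b)\,c_ac_b\,(xy)^b\,D_{a-b}(x,y).
\label{Kexp}
\end{equation}

Let $q$ be a prime with $N<q<2N$, and put $r=2N-q$. Then $q$ and $r$ are odd, and $r<N$. The coefficient $c_a$ is an integer, and it is divisible by $q$ when $a<r$. Thus $c_az^a$ has weight at least $r$, and at least $r+1$ unless $a=0$ or $a=r$. The $(a,b)$ term of the sum in (\ref{Kexp}) has degree $a+b-1$, so its weight is at least $2r$ unless $(a,b)=(r,0)$. The denominator $N!\,(N-1)!$ is prime to $q$. Every non-constant term of $\e^x$ has positive weight, because $v_q(a!)<a/(q-1)$ and $r\le q-1$.

The remaining term is $D_r$ multiplied by
\[
\frac{(-1)^N\,r\,c_rc_0}{N!\,(N-1)!}=\frac{(-1)^{N+r}\,(q-1)!\,(q+r-1)!}{(r-1)!\,(q-N)!\,(N-1)!}\equiv-q\pmod{q^2}.
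\]
Here we used $(q+r-1)!/q\equiv(q-1)!\,(r-1)!$ modulo $q$, together with Wilson's theorem in the forms $(q-1)!\equiv-1$ and $(q-N)!\,(N-1)!\equiv(-1)^N$. Lemma \ref{leading} therefore applies with $u=-1$. The index $j_i=2N-1-\mu_i$ of Lemma \ref{cluster} corresponds to the step $\delta_i=q-\mu_i$. We have proved the following.

\begin{proposition}\label{cong}
Let $q$ be a prime with $N<q<2N$. If $N\le\mu_i<2N$ for all $i$ and $\sum_i\mu_i=nq$, then
\begin{equation}
F_N(\mu)\equiv-\,q^n\;W_{2N-q}(q-\mu_1,\dots,q-\mu_n)\pmod{q^{n+1}} .
\end{equation}
\end{proposition}

For example, $F_4(5)=5760\equiv-5\cdot3$ modulo $25$, and $W_3(0)=3$.

\subsection{Lower Bounds}

Consider labelled items of positive integer sizes $\nu_1,\dots,\nu_m$ with $\sum_i\nu_i=kL$. A {\it packing} is an unordered partition of the items into $k$ blocks, each of total size $L$. Its {\it multiplicity} is $\prod_S|S|!$, where $S$ runs over the blocks. Let $\Pi(\nu)$ be the number of packings counted with multiplicity.

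Take $r=L+1$, and let $\delta$ consist of the steps $\nu_1,\dots,\nu_m$ and of $k$ steps equal to $-L$. A step $-L$ can only go from height $L$ to height $0$. The upward steps between two consecutive downward ones therefore form a block of a packing. To specify a walk we choose a packing, the cyclic order of the downward steps, the block following each of them, and the order within each block. Hence
\begin{equation}
W_{L+1}(\nu_1,\dots,\nu_m,-L,\dots,-L)=(k-1)!\,k!\;\Pi(\nu).
\label{walkpack}
\end{equation}

Counting packings is a standard hard problem. For a sharp exponent we need an encoding in which both the number and the sizes of the items are almost linear. The following is proved in appendix A.

\begin{proposition}\label{pack}
Fix $\eta>0$. From a circuit $\Phi$ of size $s$ one can compute in polynomial time an integer $k$, an even integer $L_0\ge4$, and a positive integer $\Lambda$ with no prime factor above $3$. For every $L\ge L_0$ one can then compute in polynomial time sizes $1\le\nu_1,\dots,\nu_m<L$ of sum $kL$, where $m\le4k$ and $m\equiv k\pmod2$, with the following properties.
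\begin{itemize}
\item[(a)] Every packing determines a satisfying assignment of $\Phi$, and the packings which determine any given satisfying assignment have total multiplicity $\Lambda$. In particular $\Pi(\nu)=\Lambda\,\#\Phi$.
\item[(b)] For each input $x_0$ of $\Phi$ there are two known items which lie in the same block of a packing if and only if $x_0=0$ in its assignment.
\end{itemize}
The construction has two versions. In version {\rm I}, $k=O(s)$ and $L_0=O(s^6)$. In version {\rm II}, both $k$ and $L_0$ are $O(s^{1+\eta})$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thmF}]
Given $\Phi$, take $L=L_0$ and $r=L+1$. For a prime $q>\max\{3r,k\}$ put
\[
N=\frac{q+r}2\ ,\qquad \mu=(q-\nu_1,\dots,q-\nu_m,\underbrace{q+L,\dots,q+L}_k)\ ,\qquad n=m+k\le5k .
\]
Then $N<q<2N$, $q+L=2N-1$, $q-\nu_i\ge N$ and $E=nq$. Proposition \ref{cong} and (\ref{walkpack}) give
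\begin{equation}
q^{-n}F_N(\mu)\equiv-(k-1)!\,k!\,\Lambda\;\#\Phi\pmod q .
\end{equation}
The factor in front of $\#\Phi$ is prime to $q$, so one value of $F_N$ determines $\#\Phi$ modulo $q$. Let $Q$ be a sufficiently large constant times $\max\{r,k,s\}$. By the prime number theorem, the product of the primes in $(Q,2Q]$ exceeds $2^s\ge\#\Phi$. The Chinese remainder theorem thus recovers $\#\Phi$ from polynomially many queries of polynomial size, which proves $\shP$-hardness.

In version I every query has $n=O(s)$, so an algorithm with time $2^{o(n)}$ would compute $\#\Phi$ in time $2^{o(s)}$. For the last claim we may assume $\epsilon<1/2$. In version II with $\eta=\epsilon$, every query has $E=O(s^{2+2\epsilon})$. Then $E^{1/2-\epsilon}=O(s^{(1+\epsilon)(1-2\epsilon)})=o(s)$, which again contradicts ETH.
\end{proof}

\section{The Partition Function}

A congruence cannot detect a sign, so in this section we work with exact identities. We use correlators with $E=N^2$, which saturate the Berezin integral. Apart from the normalization by ${\cal Z}_N(t)$ they do not depend on the couplings, and so their vanishing is the same question for every potential.

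\subsection{Saturating Correlators}

The Frobenius formula \cite{mac} and (\ref{toeplitz}) give, for $E=N^2$,
\begin{equation}
Z_N(\mu)=\chi(\mu)\prod_{i,j=1}^N(i+j-1),\qquad
\chi(\mu)=\partial_{t_{\mu_1}}\cdots\partial_{t_{\mu_n}}\det(h_{N+j-i})\Big|_{t=0}.
\label{char}
\end{equation}
Here $\chi$ is the character of the $N\times N$ square, and the product is that of its hook lengths. Every entry of the matrix has positive index, and $h_a=t_a+O(t^2)$ for $a\ge1$. When $n=N$ we may therefore replace $h_a$ by $t_a$ in (\ref{char}).

Suppose that $1\le\tilde\nu_1,\dots,\tilde\nu_m\le N$ have sum $kN$ and that $m\le N$. Then
\begin{equation}
\mu=(N+k-\tilde\nu_1,\dots,N+k-\tilde\nu_m,\underbrace{N+k,\dots,N+k}_{N-m})
\label{mudef}
\end{equation}
is a partition of $N^2$ into $N$ parts. Define $e_a$ and $\tilde h_a$, both zero for $a<0$, by
\[
\sum_ae_az^a=1+\sum_{i=1}^my_iz^{\tilde\nu_i},\qquad
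\sum_a\tilde h_az^a=\Big(\sum_ae_a(-z)^a\Big)^{-1}.
\]
We substitute $t_{N+k-a}=e_a$ into the homogeneous polynomial $\det(t_{N+j-i})$ and find
\[
\frac{\chi(\mu)}{(N-m)!}=[y_1\cdots y_m]\det_{1\le i,j\le N}(e_{k+i-j})=[y_1\cdots y_m]\det_{1\le i,j\le k}(\tilde h_{N+j-i}).
\]
The second equality holds because these are the two Jacobi-Trudi determinants of the rectangle with $k$ rows and $N$ columns.

For a set $S$ of items write $\tilde\nu(S)=\sum_{i\in S}\tilde\nu_i$. The coefficient of $\prod_{i\in S}y_i$ in $\tilde h_a$ is $(-1)^{|S|+a}|S|!$ if $\tilde\nu(S)=a$, and zero otherwise. Therefore
\begin{equation}
\chi(\mu)=(-1)^{m+kN}(N-m)!\sum_{\sigma\in S_k}\sgn\sigma\sum_{(I_1,\dots,I_k)}\ \prod_{i=1}^k|I_i|!\ ,
\label{signedpack}
\end{equation}
where the inner sum is over ordered partitions of the items with $\tilde\nu(I_i)=N+\sigma(i)-i$.

\subsection{Encoding a Difference}

We now prove Theorem \ref{thmZ}. By adding inputs which are required to vanish, we may assume that $\Phi$ and $\Phi'$ have the same inputs $x$. For $\rho\ge1$, let $\Psi$ be a circuit with inputs $x_0$, $x$ and $x'\in\{0,1\}^\rho$ which accepts in two cases:
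\[
x_0=0,\quad x'=0,\quad\Phi(x)=1\qquad\mbox{or}\qquad x_0=1,\quad\Phi'(x)=1 .
\]
It has size $O(s+\rho)$. It has $\#\Phi$ satisfying assignments with $x_0=0$, and $2^\rho\,\#\Phi'$ with $x_0=1$.

Apply version II of Proposition \ref{pack} to $\Psi$, with $\eta=\epsilon/2$ and $L=L_0$. Choose the least $\rho$ for which the number of blocks is at most $2^\rho$. Then add items of size $L$ until the number of blocks is $k=2^\rho=O(s^{1+\eta})$. Each added item forms a block by itself, so (a) and (b) still hold. Both $k$ and $m$ are now even.

Following \cite[Lemma 4.1.3]{ipp}, we multiply all sizes by $k+1$ and perturb two of them. We add $1$ to the first item in (b) and subtract $1$ from the second. Call the resulting sizes $\tilde\nu_i$, and put $N=(k+1)L=O(s^{2+\epsilon})$. These sizes lie between $1$ and $N$, their sum is $kN$, and $m\le4k\le N$. So (\ref{mudef}) and (\ref{signedpack}) apply.

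In a term of (\ref{signedpack}) we have $\tilde\nu(I_i)=(k+1)\,\nu(I_i)+\xi_i$ with $\xi_i\in\{0,\pm1\}$, and hence
\[
(k+1)\big(\nu(I_i)-L\big)=\sigma(i)-i-\xi_i .
\]
The right-hand side has absolute value at most $k$, so both sides vanish. Thus the $I_i$ form a packing, and $\sigma(i)=i+\xi_i$.

If $x_0=0$ for this packing, the two perturbations lie in one block and cancel. All $k!$ orderings of the blocks then contribute, with $\sigma$ the identity. If $x_0=1$, one block has $\xi=1$ and another has $\xi=-1$. The map $i\mapsto i+\xi_i$ is then a permutation exactly when the second block immediately follows the first. There are $(k-1)!$ such orderings, and for each of them $\sigma$ is a transposition. By (a),
\begin{equation}
\chi(\mu)=(N-m)!\,\Lambda\,\big(k!\,\#\Phi-(k-1)!\,2^\rho\,\#\Phi'\big)=(N-m)!\,k!\,\Lambda\,(\#\Phi-\#\Phi').
\end{equation}
Together with (\ref{char}), this proves (\ref{gap}).

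Every $\shP$ function counts the satisfying assignments of a circuit computable in polynomial time from its argument. So (\ref{gap}) gives hardness for ${\sf C_=P}$ and ${\sf PP}$. Membership in these classes follows from (\ref{wick}), which writes $Z_N(\mu)$ as a difference of two $\shP$ functions. Finally, if a $\shP$ function had the same zeros as $Z_N(\mu)$, we would have ${\sf C_=P}\subseteq{\sf coNP}$. The known inclusion ${\sf PH}\subseteq{\sf NP}^{\sf C_=P}$ (see \cite[section 3.1]{ipp}) would then give ${\sf PH}=\Sigma_2^{\sf p}$. This completes the proof of Theorem \ref{thmZ}.

\section{Bosonic Ribbon Graphs}

In this section we complete the proof of Theorem \ref{thmB}. Both $B_{a,b}$ and $C_g$ count permutations in $S_E$ with a property that can be checked in polynomial time, so they lie in $\shP$. By (\ref{dessins}), at most $E^2$ values $B_{a,b}(\mu)$ determine $F_N(\mu)$. All the lower bounds of Theorem \ref{thmF} therefore pass to $B_{a,b}$. To reach $C_g$ we use a second prime.

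\subsection{The Hermitian Model Modulo a Prime}

Replacing an integral by the coefficient of $z^{p-1}$ is a familiar operation in characteristic $p$; see for instance \cite{rv}. In the present setting it converts bosons into fermions. Let $p>N$ be an odd prime, and put
\[
\cL_p(f)=[z^{p-1}]\,\e^{-z^2/2}f(z).
\]
The coefficients of $\e^{-z^2/2}$ below degree $2p$ have denominators prime to $p$. For $f\in\mathbb Z[z]$ it follows that
\[
\cL_p(f'-zf)=p\,[z^p]\,\e^{-z^2/2}f\equiv0\pmod p .
\]
These relations determine all moments from the zeroth one, and $\cG$ satisfies them too. Hence
\begin{equation}
\cL_p\equiv\zeta_p\,\cG\pmod p,\qquad \zeta_p=\cL_p(1)=\frac{(-1/2)^{(p-1)/2}}{((p-1)/2)!}\not\equiv0 .
\end{equation}
The moment determinant of $\cG$ is $\prod_{a<N}a!$, which is prime to $p$. Comparing the two instances of (\ref{moments}) gives the following.

\begin{proposition}
Let $p>N$ be an odd prime. The correlators $\langle\prod_i\tr X^{\mu_i}\rangle$ of the $N\times N$ Gaussian Hermitian model are congruent modulo $p$ to the correlators $\langle\prod_i\tr(\bar\psi\psi)^{\mu_i}\rangle$ of the $N\times(p-N)$ fermionic model with weight $\e^{-\tr(\bar\psi\psi)^2/2}$. The same holds for connected correlators.
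\end{proposition}

In particular, Lemma \ref{cluster} applies over $\mathbb F_p$ with $P=p$, and with $w$ equal to $\zeta_p^{-1}\e^{-z^2/2}$ truncated below degree $p$. The orthogonal polynomials are the Hermite polynomials
\[
H_l(z)=\sum_a(-1)^a\binom l{2a}(2a-1)!!\,z^{l-2a},
\]
with $\cG(H_l^2)=l!$. We conclude that if $\mu_i=p-1-j_i$ and $0\le j_i\le p/2-1$, then
\begin{equation}
\sum_gC_g(\mu)\,N^{2-2g-n+E/2}\equiv\frac{(-1)^{n-1}}{\big(\zeta_p\,(N-1)!\big)^n}\;T_{K^{\rm H}}(j)\pmod p ,
\label{hermcong}
\end{equation}
where
\[
K^{\rm H}(x,y)=\e^{-x^2/2}\;\frac{H_N(x)H_{N-1}(y)-H_{N-1}(x)H_N(y)}{x-y}\ .
\]
The rational number $T_{K^{\rm H}}(j)$ does not depend on $p$. It can therefore be reconstructed from graph counts, and then reduced modulo a different prime.

\subsection{Lower Bounds for Fixed Genus and Valences}

Let $q$ be an odd prime and $N=q+1$, and use the weights of section 3.1 with $r=q$. All non-leading coefficients of $H_q$ are divisible by $q$, and $H_q(0)=0$. So $H_q=z^q$ up to terms of weight greater than $q$. Since $q$ divides $\binom{q+1}{2a}$ for $2\le2a\le q-1$, we likewise have $H_{q+1}=(-1)^{(q+1)/2}q!!$ up to terms of weight greater than $q$. The numerator of $K^{\rm H}$ is thus
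\[
uq\,(x^q-y^q),\qquad u=(-1)^{(q-1)/2}(q-2)!!\ ,
\]
plus an antisymmetric polynomial whose terms have weight greater than $2q$. Dividing $x^ay^b-x^by^a$ by $x-y$ lowers its weight by one, and the non-constant terms of $\e^{-x^2/2}$ have positive weight. So $K^{\rm H}$ satisfies the hypothesis of Lemma \ref{leading}, with $u$ prime to $q$.

Given a circuit $\Phi$ and a prime $q>\max\{L_0,k\}$, apply Proposition \ref{pack} with $L=q-1$. Let $j$ consist of the numbers $L+\nu_i$ and of $k$ zeros, so that $n\le5k$ and $j_i<2q$. Lemma \ref{leading} and (\ref{walkpack}) give
\begin{equation}
q^{-n}\,T_{K^{\rm H}}(j)\equiv u^n\,(k-1)!\,k!\,\Lambda\;\#\Phi\pmod q .
\end{equation}
Thus $T_{K^{\rm H}}(j)$ determines $\#\Phi$ modulo $q$. As in section 3.3, primes $q=O(\max\{L_0,k,s\})$ suffice to recover $\#\Phi$.

It remains to find $T_{K^{\rm H}}(j)$. It involves only the coefficients of $K^{\rm H}$ of degree less than $2q$ in each variable. After multiplication by $2^qq!$ these are integers of absolute value $q^{O(q)}$. Hence $(2^qq!)^n\,T_{K^{\rm H}}(j)$ is a sum of at most $n!\,(2q)^n$ integers of absolute value $q^{O(nq)}$, and it has $O(nq\log q)$ digits. The congruence (\ref{hermcong}) gives its residue modulo any prime $p>4q$, in terms of the numbers $C_g(\mu)$ with $g\le E$. Primes $p=O(nq\log q)$ therefore determine it.

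This is a polynomial time reduction of $\#\Phi$ to $C_g$, in which every query has $E\le np=O(n^2q\log q)$. Version I of Proposition \ref{pack} gives $n=O(s)$. Version II with $\eta=\epsilon<1/3$ gives $E=O(s^{3+3\epsilon}\log s)$, and so $E^{1/3-\epsilon}=o(s)$. The two lower bounds under ETH follow, and Theorem \ref{thmB} is proved.

\appendix
\section{Packing Problems from Circuits}

In this appendix we prove Proposition \ref{pack}. The rings of triples and the use of two kinds of items come from the classical reductions to three-dimensional matching and 4-partition \cite{gj}. To keep the sizes almost linear we use Bene\v s routing \cite{benes} on a grid, and Behrend's device \cite{behrend} of recording a squared norm. Grids and Behrend sets have served related purposes in \cite{ms} and \cite{abhs}.

\subsection{Cover Systems}

A {\it system} is a finite set of elements together with a list of subsets of size two or three. Each element $c$ lies in $\deg c\le3$ of the subsets. It has a demand $b_c$ with $0\le b_c\le\deg c$, and a charge $\phi_c\in\{\pm1,\pm2\}$. We require that each subset has total charge zero, and that $\sum_cb_c\phi_c=0$. A {\it solution} is a selection of subsets which covers each element $c$ exactly $b_c$ times.

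At the cost of a constant factor in $s$, we may assume that $\Phi$ consists of two-input NOR gates and that each input feeds a gate. For each gate $z={\rm NOR}(x,y)$, introduce three new variables and the clauses
\[
\{x,z,u_1\},\qquad\{y,z,u_2\},\qquad\{u_1,u_2,u_3\}.
\]
A clause requires that exactly one of its variables is true. The first two clauses force $z=0$ if $x=1$ or $y=1$. The third excludes $x=y=z=0$. When $z$ has the correct value, $u_1,u_2,u_3$ exist and are unique. We add a clause containing only the output variable. The assignments satisfying all clauses then correspond bijectively to those satisfying $\Phi$.

For each clause $\Gamma$ create elements $\Gamma^+$ and $\Gamma^-$ of charge $-2$, with demands $1$ and $|\Gamma|-1$. For a variable which occurs in the clauses $\Gamma_1,\dots,\Gamma_l$, create elements $a_i,a_i'$ of charge $1$ and demand $1$, and the triples
\[
\{a_i,a_i',\Gamma_i^+\},\qquad\{a_i',a_{i+1},\Gamma_i^-\},\qquad i\in\mathbb Z/l .
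\]
A solution must select either all triples of the first kind for this variable, meaning true, or all those of the second kind, meaning false. The demands of $\Gamma^\pm$ then express the clause $\Gamma$. Moreover $\sum_cb_c\phi_c=2\sum|\Gamma|-2\sum|\Gamma|=0$. We obtain a system with an even number $O(s)$ of triples, whose solutions correspond bijectively to the satisfying assignments of $\Phi$.

\subsection{Drawing on a Grid}

A {\it drawing of load} $\Theta$ places each element $c$ at a site $x_c\in\{1,\dots,J\}^d$, with at most $\Theta$ elements at any site. Every triple must lie at a single site, and every pair must lie at a single site or at two adjacent sites. For version I we put everything at one site, so that $J=d=1$ and $\Theta=O(s)$.

For version II we fix an integer $d\ge8/\eta$, on which the implied constants may depend. Every permutation of $\{1,\dots,J\}^d$ is a product of $2d-1$ permutations, which change only the coordinates $d,d-1,\dots,1,\dots,d-1,d$ in turn. To see this, consider the lines in direction $d$, and for each point join its line to the line of its image. This gives a $J$-regular bipartite multigraph, which by K\"onig's theorem splits into $J$ perfect matchings. Move each point along its line to the layer numbered by its matching. Then permute within all layers at once, by induction on $d$, and finally move along the lines again. The factorization can be found in polynomial time.

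Choose $J=O(s^{1/d})$ so that the triples can be placed at distinct sites, and likewise the elements. The incidence graph between triples and elements is bipartite with degrees at most three, so it is a union of three matchings. Extend each matching to a permutation of the sites, and factor it as above. Each incidence $(v,c)$ is then represented by a lattice walk from the site of $v$ to the site of $c$. At each stage of each permutation a line carries at most $J$ walks, so every site is visited $O(J)$ times. By pausing once or twice at the last site, we give each walk a positive even number $2l$ of steps.

Put new elements $c_0,\dots,c_{2l-1}$ at the successive positions of the walk, with demand $1$ and charges $(-1)^i\phi_c$, and let $c_{2l}=c$. Replace $c$ by $c_0$ in $v$, and add the pairs $\{c_{i-1},c_i\}$ for $1\le i\le2l$. In a solution these pairs are selected alternately, and the last one is selected exactly when $v$ is. The solutions, the old degrees and both charge conditions are preserved. The new system has a drawing of load $\Theta=O(J)$, and it has $O(J^{d+1})=O(s^{1+1/d})$ subsets.

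\subsection{Numerical Sizes}

Give each element a type $\theta_c\in\{0,\dots,2\Theta-1\}$. Choose the types to be distinct at each site, and to have the parity of the coordinate sum of the site. Let $\omega_c$ be the integer whose digits are the entries of
\[
\big(\theta_c,\ \theta_c^2,\ \theta_c^3,\ x_c,\ |x_c|^2\big)
\]
in a mixed radix, each base being one more than three times the largest possible digit in that place. Then $0\le\omega_c\le\Omega$ with $\Omega=O(\Theta^6J^{d+2})$. This is $O(s^6)$ in version I and $O(s^{1+8/d})$ in version II.

We claim that for each subset $v$ of the system, the only multiset of $|v|$ elements with the same sum of the $\omega_c$ is $v$ itself. There are no carries, so the sum determines the first three power sums of the types, and hence the multiset of types. It also determines $\sum x_c$ and
\[
|v|\sum|x_c|^2-\Big|\sum x_c\Big|^2 ,
\]
which is the sum of the squared distances between the elements. If $v$ lies at one site, this quantity vanishes, so the multiset lies at the same site and the types identify its elements. If $v$ is a pair at adjacent sites, the multiset occupies two adjacent sites with the same midpoint, and hence the same two sites. Parity then tells which type belongs to which site. This proves the claim.

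Put $A=30(\Omega+1)$, $\sigma_c=A+7\omega_c$ and $L_0=8A$, and let $k$ be the number of subsets. For $L\ge L_0$ the items are:
\begin{itemize}
\item for each element $c$, $b_c$ {\it on} items of size $\sigma_c+\phi_c$, and $\deg c-b_c$ {\it off} items of size $\sigma_c$;
\item for each subset $v$, one {\it key} of size $L-\sum_{c\in v}\sigma_c$.
\end{itemize}
Their sizes lie strictly between $0$ and $L$, and their total is $kL+\sum_cb_c\phi_c=kL$. Their number $m=k+\sum_v|v|$ is at most $4k$. It has the parity of $k$, because the number of triples is even.

Every key is larger than $L/2$, so each of the $k$ blocks of a packing contains exactly one key. Consider the block with the key of $v$. Its other items have total size $\sum_{c\in v}\sigma_c$, which lies between $|v|A$ and $|v|A+21\Omega$. Each of them has size between $A-2$ and $A+7\Omega+2$, so there are exactly $|v|$ of them. The charges of the on items among them add up to a multiple of $7$ of absolute value at most $6$, and hence to zero. By the claim, the block contains one item for each element of $v$. No proper non-empty part of $v$ has total charge zero, so these items are all on or all off. Conversely, both choices fill the block.

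The subsets whose blocks contain on items therefore form a solution. A given solution arises from exactly $\prod_cb_c!\,(\deg c-b_c)!$ packings, each of multiplicity $\prod_v(|v|+1)!$. This proves (a), with
\[
\Lambda=\prod_v(|v|+1)!\ \prod_cb_c!\,(\deg c-b_c)!\ ,
\]
which has no prime factor above $3$.

For (b), consider the element $a_1'$ of the variable $x_0$. It has demand $1$ and lies in two subsets. One of them is selected exactly when $x_0=0$. The key of that subset and the unique on item of $a_1'$ are the two required items. This completes the proof of Proposition \ref{pack}.

\begin{thebibliography}{99}

\bibitem{biz} D. Bessis, C. Itzykson and J.-B. Zuber, {\it Quantum field theory techniques in graphical enumeration}, Adv. Appl. Math. {\bf 1} (1980) 109.

\bibitem{hz} J. Harer and D. Zagier, {\it The Euler characteristic of the moduli space of curves}, Invent. Math. {\bf 85} (1986) 457.

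\bibitem{wl} T.R.S. Walsh and A.B. Lehman, {\it Counting rooted maps by genus I}, J. Combin. Theory {\bf B13} (1972) 192.

\bibitem{kz} M. Kazarian and P. Zograf, {\it Virasoro constraints and topological recursion for Grothendieck's dessin counting}, Lett. Math. Phys. {\bf 105} (2015) 1057.

\bibitem{dy} B. Dubrovin and D. Yang, {\it Generating series for GUE correlators}, arXiv:1604.07628.

\bibitem{mz} Yu. Makeenko and K. Zarembo, {\it Adjoint fermion matrix models}, Nucl. Phys. {\bf B422} (1994) 237, hep-th/9309012.

\bibitem{ps} L.D. Paniak and R.J. Szabo, {\it Fermionic quantum gravity}, Nucl. Phys. {\bf B593} (2001) 671.

\bibitem{stanley} R.P. Stanley, {\it Irreducible symmetric group characters of rectangular shape}, S\'em. Lothar. Combin. {\bf 50} (2003) B50d, math/0109093.

\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane, {\it Which problems have strongly exponential complexity?}, J. Comput. System Sci. {\bf 63} (2001) 512.

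\bibitem{hepler} C.T. Hepler, {\it On the complexity of computing characters of finite groups}, thesis, University of Calgary (1994).

\bibitem{ipp} C. Ikenmeyer, I. Pak and G. Panova, {\it Positivity of the symmetric group characters is as hard as the polynomial time hierarchy}, arXiv:2207.05423.

\bibitem{whistler} W. Whistler, {\it Counting spanning quasi-trees of ribbon graphs: determinants and \#P-completeness}, arXiv:2607.19713.

\bibitem{mac} I.G. Macdonald, {\it Symmetric Functions and Hall Polynomials}, 2nd edition (Oxford University Press, 1995), chapter I.

\bibitem{mehta} M.L. Mehta, {\it Random Matrices}, 3rd edition (Elsevier, 2004).

\bibitem{kac} M. Kac, {\it Toeplitz matrices, translation kernels and a related problem in probability theory}, Duke Math. J. {\bf 21} (1954) 501.

\bibitem{rv} R. Rim\'anyi and A. Varchenko, {\it The $\mathbb F_p$-Selberg integral}, Arnold Math. J. {\bf 8} (2022) 39.

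\bibitem{gj} M.R. Garey and D.S. Johnson, {\it Computers and Intractability} (Freeman, 1979).

\bibitem{benes} V.E. Bene\v s, {\it Mathematical Theory of Connecting Networks and Telephone Traffic} (Academic Press, 1965).

\bibitem{behrend} F.A. Behrend, {\it On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA {\bf 32} (1946) 331.

\bibitem{ms} D. Marx and A. Sidiropoulos, {\it The limited blessing of low dimensionality}, Proc. 30th Symposium on Computational Geometry (2014).

\bibitem{abhs} A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, {\it SETH-based lower bounds for Subset Sum and Bicriteria Path}, Proc. 30th ACM-SIAM Symposium on Discrete Algorithms (2019).

\end{thebibliography}

\end{document}
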